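\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newenvironment{thmN}[1]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries Theorem #1}]\itshape}{\end{trivlist}}

\newcommand{\A}{\pmb{A}}
\newcommand{\Hm}{\pmb{H}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{On U-Statistics and Compressed Sensing: A Short Proof of the Worst-Case Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lim and Stojanovic applied Poisson approximation to the ``worst-case'' analysis of random $m\times n$ compressed sensing matrices. Their main theorem concerns $k$-th order restricted isometries of matrices with bounded entries. It says that the Stein-Chen error term decays exponentially in $m$, when $m$ is proportional to $k(1+\log(n/k))$ and the threshold is proportional to $k$. Their argument rests on a two-matrix version of the Ahlswede-Winter method.

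We prove the theorem by observing that a signed row sum of the centered Gram matrix consists of $mk$ bounded martingale differences. Joint tail estimates, matrix exponentials and nets are not needed. The result holds for all positive proportionality constants, with explicit decay exponential in $km$. We also recover their theorem on mutual coherence, and note that their conjecture on fixed thresholds follows from a standard estimate.
\end{abstract}

\section{Introduction}

Many recovery guarantees in compressed sensing (CS) ask that every set of $k$ columns of the sampling matrix be well conditioned~\cite{CT}. For a random matrix this is usually verified by a union bound, and the sharpness of the resulting estimates has been examined in~\cite{BCT}. Lim and Stojanovic~\cite{LS} approached the matter by viewing the number of badly conditioned column sets as a \emph{U-statistic}. The probability that this number vanishes has a \emph{Poisson approximation} with an explicit error term $\eps_n(a)$, where $a$ is the threshold~\cite{BHJ,LM}. Their main result, \cite[Thm.~1]{LS}, is that $\eps_n(a)$ is exponentially small for restricted isometries when $a$ grows linearly in $k$.

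The term $\eps_n(a)$ involves joint tail probabilities of overlapping submatrices. In~\cite{LS} these are estimated through the Golden-Thompson inequality, a fourth-moment trace inequality, a two-parameter optimization, and an asymptotic expansion of the optimal exponent. We know of no later proof of the theorem. Subsequent studies of extreme principal minors~\cite{CJL,DJPY} are directed at their limiting behavior.

For a single submatrix, two elementary methods are well known. The first combines a net of the sphere with concentration for sums of squares~\cite{BDDW,MPT,Ver}. The second bounds each entry of the Gram matrix by Hoeffding's inequality and then applies Gershgorin's theorem, as in Haupt~\emph{et al.}~\cite{HBRN}. The second method is simpler, but is too weak to give the theorem for all the stated constants. It is the closest precedent for our proof, along with Tropp's use of absolute row sums under the name \emph{cumulative coherence}~\cite{Tropp}. We apply the tail inequality once to a whole row. This gains a factor $k$ in the exponent, which is enough to dispense with joint probabilities altogether.

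\textbf{Contributions}: We prove \cite[Thm.~1]{LS} with explicit constants and a faster rate (Theorem~\ref{thm:RI}). The complete argument is a counting bound (Lemma~\ref{lem:count}), the row sum estimate (Proposition~\ref{pro:row}), and a substitution. The only result it quotes is the scalar Azuma-Hoeffding inequality. The remaining material is supplementary and uses known ideas. It covers fixed thresholds (Corollary~\ref{cor:fixed}), mutual coherence (Theorem~\ref{thm:MC}), and the Poisson approximation theorem itself.

\textbf{Organization}: Section~\ref{sec:pre} fixes the matrix model. Section~\ref{sec:poi} defines the error term and bounds it by a marginal probability. Section~\ref{sec:err} proves the two theorems, and Section~\ref{sec:conc} concludes. Neither theorem depends on the Appendix.

\textbf{Notation}: Vectors and matrices are in bold. The $j$-th column of $\A$ is $\A_j$. The letters $\Ss,\Rs$ stand for size-$k$ subsets of $\{1,\dots,n\}$, where $2\le k\le n$, and $\A_\Ss$ consists of the columns indexed by $\Ss$. Both the Euclidean and the spectral norm are written $\|\cdot\|$. Logarithms are natural. We put
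\[
N=\binom nk,\qquad L=k\,(1+\log(n/k)),
\]
so that $N\le (en/k)^k=e^L$ and $k\le L$.

\section{Preliminaries}\label{sec:pre}

\subsection{Compressed Sensing (CS) Matrices}\label{ssec:model}

Let $\sigma^2_{\max}(\A_\Ss)$ and $\sigma^2_{\min}(\A_\Ss)$ be the extreme eigenvalues of the Gram matrix $\A_\Ss^T\A_\Ss$. The \textbf{restricted isometry constant} is their largest distance from $1$, over all $\Ss$.

We say that an $m\times n$ random matrix $\A$ follows the \textbf{bounded model} if its entries are independent and identically distributed (IID), with
\[
\E A_{ij}=0,\qquad |A_{ij}|\le 1/\sqrt m .
\]
We then write $v=m\,\E A_{ij}^2$, a number in $[0,1]$.

The setting of \cite[Thm.~1]{LS} falls within this model. There the columns are IID, and by the assumptions of \cite[Prop.~1]{LS} the rows are IID and $|A_{ij}|\le1/\sqrt m$. Hence the entries are IID. Moreover \cite[eq.~(16)]{LS} requires the extreme eigenvalues $\tau_{p,\max}$ and $\tau_{p,\min}$ of the $k\times k$ matrix
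\[
\frac mk\left(\operatorname{Var}(A_{11})\,\mathbf I+(\E A_{11})^2\,\mathbf 1\mathbf 1^T\right)
\]
to coincide. They differ by $m(\E A_{11})^2$, so the entries have mean zero. We will not need the further hypothesis of~\cite{LS} on the fourth-moment parameter $\tau_q$.

Our probabilistic tool is the Azuma-Hoeffding inequality.

\begin{thmN}{A, \textit{cf.}~\cite{Hoef,Azuma}}
Let $D_1,\dots,D_r$ be martingale differences with $|D_i|\le b_i$, for constants $b_i$. Then for $u>0$,
\[
\Pr\Big\{\sum_i D_i>u\Big\}\le\exp\Big(-\frac{u^2}{2\sum_i b_i^2}\Big).
\]
\end{thmN}

\subsection{U-statistics}

Let $\A$ have IID columns. A \textbf{kernel} $\zeta$ is a measurable real function of an $m\times k$ matrix that does not depend on the order of the columns. Given $a\in\mathbb R$, let $I_\Ss$ be the indicator of $\{\zeta(\A_\Ss)>a\}$. The associated \textbf{U-statistic} is $U_n(a)=N^{-1}\sum_\Ss I_\Ss$. It vanishes exactly when $\max_\Ss\zeta(\A_\Ss)\le a$. Suppressing the dependence on $a$, we write
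\[
p=\E I_\Ss,\qquad \lambda=Np,\qquad q_r=\E I_\Ss I_\Rs,
\]
where $|\Ss\cap\Rs|=r$. Thus $\lambda$ is the union bound for $\Pr\{U_n(a)>0\}$.

\section{Poisson Approximation Theorem: The Error Term}\label{sec:poi}

Let $d_r=\binom kr\binom{n-k}{k-r}$, the number of sets $\Rs$ that meet a given $\Ss$ in exactly $r$ indices. The error term studied in \cite[eq.~(10)]{LS} is
\begin{equation}\label{eq:eps}
\eps_n(a)=(1-e^{-\lambda})\bigg\{p\Big[N-\tbinom{n-k}{k}\Big]+\sum_{r=1}^{k-1}d_r\frac{q_r}{p}\bigg\}.
\end{equation}
We set $\eps_n(a)=0$ if $p=0$. The following known result explains the interest of this quantity. We do not use it, but give a short proof in Appendix~A.

\begin{thmN}{B, \textit{cf.}~\cite{BHJ}, Thm.~2.N, and~\cite{LM}}
For IID columns, any kernel, and any $a\in\mathbb R$,
\[
\Big|\Pr\{\max_\Ss\zeta(\A_\Ss)\le a\}-e^{-\lambda}\Big|\le\eps_n(a).
\]
\end{thmN}

For restricted isometries, all we need to know about the joint probabilities is that $q_r\le p$.

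\begin{lem}\label{lem:count}
For any kernel and any $a$, we have $\eps_n(a)\le N^2p$.
\end{lem}

\begin{proof}
Since $1-e^{-\lambda}\le1$, the first term in (\ref{eq:eps}) contributes at most $Np$. Since $1-e^{-\lambda}\le Np$, $q_r\le p$ and $\sum_{r=1}^{k-1}d_r\le N-1$, the second contributes at most $Np(N-1)$.
\end{proof}

\section{Poisson Approximation Error \& Scalar Tail Estimates}\label{sec:err}

\subsection{Restricted isometries case}

Both extreme singular values are controlled by the centered Gram matrix $\Hm=\A_\Ss^T\A_\Ss-v\mathbf I$. Indeed, if we put
\begin{equation}\label{eq:delta}
\delta=\begin{cases}a-v&\text{for }\zeta=\sigma^2_{\max},\\ a+v&\text{for }\zeta=-\sigma^2_{\min},\end{cases}
\end{equation}
then $\zeta(\A_\Ss)>a$ implies $\|\Hm\|>\delta$.

\begin{pro}\label{pro:row}
In the bounded model, for every $\delta>0$,
\[
\Pr\{\|\Hm\|>\delta\}\le k\,2^k\exp\Big(-\frac{m\delta^2}{2k}\Big).
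\]
\end{pro}

Before proving this, we deduce the main theorem.

\begin{thm}\label{thm:RI}
Let $\A$ follow the bounded model, and let $\zeta=\sigma^2_{\max}$ or $\zeta=-\sigma^2_{\min}$. Whenever the number $\delta$ in (\ref{eq:delta}) is positive,
\begin{equation}\label{eq:main}
\eps_n(a)\le\exp\Big(4L-\frac{m\delta^2}{2k}\Big).
\end{equation}
In particular, let $t_1,c>0$ be arbitrary, let $m\ge t_1k(1+\log(n/k))$, and let $a=ck$. Then for all $k\ge\max\{2/c,\ 64/(c^2t_1)\}$,
\begin{equation}\label{eq:linear}
\eps_n(a)\le\exp(-c^2km/16).
\end{equation}
\end{thm}

\begin{proof}
Lemma~\ref{lem:count} and Proposition~\ref{pro:row} give
\[
\eps_n(a)\le N^2p\le N^2\,k2^k\,e^{-m\delta^2/(2k)}.
\]
As $N^2\le e^{2L}$ and $k2^k\le4^k\le e^{2L}$, this proves (\ref{eq:main}). For $a=ck$, the conditions on $k$ give $\delta\ge ck-1\ge ck/2$ and $4L\le4m/t_1\le c^2km/16$. The exponent in (\ref{eq:main}) is therefore at most $c^2km/16-c^2km/8$.
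\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:row}]
Take $\Ss=\{1,\dots,k\}$. Reading an eigenvalue equation $\Hm\x=\theta\x$ at a coordinate where $|x_i|$ is largest gives Gershgorin's bound
\[
\|\Hm\|\le\max_i\sum_{j=1}^k|H_{ij}|=\max_i\ \max_{\mathbf s\in\{-1,1\}^k}\ \sum_{j=1}^ks_jH_{ij}.
\]
For each of the $k2^k$ choices of $i$ and $\mathbf s$,
\[
\sum_{j=1}^ks_jH_{ij}=\sum_{\ell=1}^m s_i\Big(A_{\ell i}^2-\frac vm\Big)+\sum_{j\ne i}\sum_{\ell=1}^ms_jA_{\ell i}A_{\ell j}.
\]
Reveal the $mk$ entries of $\A_\Ss$ one at a time, beginning with those of column $i$. Each entry determines one more summand on the right. That summand has mean zero given the earlier entries, and absolute value at most $1/m$. By Theorem~A with $\sum b_i^2=k/m$, the sum exceeds $\delta$ with probability at most $e^{-m\delta^2/(2k)}$. Now add over all $i$ and $\mathbf s$.
\end{proof}

This completes the proof of the main theorem. Keeping the row together matters. Bounding each $|H_{ij}|$ by $\delta/k$ would give only $2k^2e^{-m\delta^2/(2k^2)}$. At $a=ck$ that exponent is about $c^2m/2$, which does not offset $N^2$ when $c^2t_1$ is small.

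We next compare Theorem~\ref{thm:RI} with the statement in~\cite{LS}.

\emph{Constants.} The threshold there is $a=(t_2/\beta)k$, for a constant $\beta$ arising from an expansion. This is (\ref{eq:linear}) with $c=t_2/\beta$. The printed theorem asks for $t_2<1/t_1$, while the inequality displayed just before it calls for $t_2>1/t_1$. Both are covered, since we impose no relation between $c$ and $t_1$. In fact (\ref{eq:main}) gives exponential decay in $m$ already for $\delta=C\sqrt k$, with any $C>\sqrt{8/t_1}$.

\emph{The minimum singular value.} For $\zeta=-\sigma^2_{\min}$ and $a=ck$, the event $\{\zeta>a\}$ is empty, so this case is trivial both here and in~\cite{LS}. One cannot read it instead as $\{\sigma^2_{\min}<ck\}$, with the sign convention of \cite[eq.~(8)]{LS}. That event is certain once $ck>1$, and then $\eps_n\ge1-e^{-1}$. The informative thresholds for this kernel are $-v<a<0$, corresponding to the range in \cite[Prop.~1]{LS}. They are covered by (\ref{eq:main}) when $m$ is a large multiple of $kL$, and by Corollary~\ref{cor:fixed} below when $m$ is a large multiple of $L$.

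\emph{Tightness.} Like the original, Theorem~\ref{thm:RI} bounds an absolute error. It does not assert that the ratio of $P=\Pr\{U_n(a)>0\}$ to $\lambda$ tends to one. The proof does show that the union bound has the right exponent. Under the conditions of (\ref{eq:linear}) we have $e^{-L}\lambda\le p\le P\le\lambda\le e^{-c^2km/16}$, so if $p>0$ then
\[
1\le\frac{\log P}{\log\lambda}\le1+\frac{16}{c^2t_1k}.
\]

Finally, it is conjectured in~\cite{LS} that the decay of $\eps_n(a)$ persists for fixed $a$. Lemma~\ref{lem:count} reduces this to the usual net estimate~\cite{BDDW,MPT,Ver}, which we work out in Appendix~B.

\begin{cor}\label{cor:fixed}
In the bounded model, take either kernel and any $a$ with $\delta>0$ in (\ref{eq:delta}). Put $\gamma=\delta\min(\delta,32)/512$. If $m\ge(10/\gamma)\,k(1+\log(n/k))$, then $\eps_n(a)\le e^{-\gamma m/2}$.
\end{cor}

\subsection{Mutual coherence case}

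Now let $k=2$, and let the entries of $\A$ be IID, either centered Gaussian with variance $1/m$, or uniform on $\{\pm1/\sqrt m\}$ (the Bernoulli case). Put $\pmb X_i=\A_i/\|\A_i\|$ and $\zeta(\A_{\{i,j\}})=|\pmb X_i^T\pmb X_j|$. Then $\max_\Ss\zeta(\A_\Ss)$ is the \textbf{mutual coherence}.

\begin{pro}\label{pro:MC}
In both cases, $q_1=p^2$ and $p\le2e^{-ma^2/2}$ for all $a\ge0$.
\end{pro}

Both facts are standard. The tail bound appears in~\cite{LS}, and symmetry is used in the same way to factor joint probabilities in~\cite{LM}. See~\cite{CJ} for limit laws of the coherence of spherical columns. The inequality (\ref{eq:MC}) below is \cite[Thm.~2]{LS}.

\begin{thm}\label{thm:MC}
In the Gaussian and Bernoulli cases, for all $a\ge0$,
\begin{align}
\eps_n(a)&=(1-e^{-\lambda})(4n-7)\,p\nonumber\\
&\le(1-e^{-\lambda})(4n-6)e^{-ma^2/2}+4n^3e^{-ma^2}.\label{eq:MC}
\end{align}
\end{thm}

\begin{proof}
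As $q_1=p^2$, the two terms inside the braces in (\ref{eq:eps}) are $(2n-3)p$ and $2(n-2)p$. This gives the identity. The second term contributes at most $2(n-2)p\lambda\le n^3p^2$. Now insert $p\le2e^{-ma^2/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:MC}]
The conditional law of $\pmb X_1^T\pmb X_2$ given $\pmb X_1$ does not depend on $\pmb X_1$. This follows from invariance under rotations in the Gaussian case, and under sign changes in the Bernoulli case. Since $\pmb X_1^T\pmb X_2$ and $\pmb X_1^T\pmb X_3$ are independent given $\pmb X_1$, we get $q_1=p^2$.

In the Bernoulli case $\pmb X_1^T\pmb X_2$ is a sum of $m$ independent symmetric terms $\pm1/m$, and Theorem~A bounds $p$. In the Gaussian case it has the law of $Y=A_{11}/\|\A_1\|$, which is symmetric and independent of $\|\A_1\|$. For integers $r\ge1$, Jensen's inequality gives $\E\|\A_1\|^{2r}\ge1$, so $\E Y^{2r}\le\E A_{11}^{2r}$. Hence $\E e^{hY}\le\E e^{hA_{11}}=e^{h^2/(2m)}$. Apply Markov's inequality with $h=ma$ to each tail.
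\end{proof}

\section{Conclusion}\label{sec:conc}

At thresholds linear in $k$, Gershgorin's bound and one scalar tail inequality show that a given submatrix is bad with probability $e^{-\Omega(km)}$. There are only $e^{O(m)}$ pairs of submatrices, so the Poisson approximation error is small however they are correlated. This proves the main theorem of~\cite{LS}. The finer question of when the union bound for restricted isometries is correct up to a factor $1+o(1)$ does depend on the correlations, and is not addressed here.

\appendix

\subsection{Proof of Theorem B}

We apply the local dependence decomposition of the Stein-Chen method~\cite{AGG,BHJ} to a generating function. Differentiating such a transform is a familiar device from Janson's correlation inequalities, see~\cite{Janson}.

Assume $p>0$, the other case being trivial, and let $B$ be the expression in braces in (\ref{eq:eps}). Put $W=\sum_\Ss I_\Ss$ and $F(z)=\E z^W$ for $0\le z\le1$, with $0^0=1$. Then $F'(z)=\sum_\Ss\E I_\Ss z^{W-I_\Ss}$. The sum $V_\Ss=\sum_{\Rs\cap\Ss=\emptyset}I_\Rs$ is independent of $I_\Ss$, so
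\begin{align*}
\lambda F(z)-F'(z)={}&\sum_\Ss\E\, I_\Ss\big(z^{V_\Ss}-z^{W-I_\Ss}\big)\\
&-\sum_\Ss p\,\E\big(z^{V_\Ss}-z^W\big).
\end{align*}
For integers $0\le i\le j$ we have $0\le z^i-z^j\le j-i$. Thus both sums are nonnegative, the first is at most $N\sum_{r=1}^{k-1}d_rq_r$, and the second is at most $Np^2[N-\binom{n-k}k]$. It follows that $|\lambda F-F'|\le\lambda B$. Integrating the derivative of $e^{-\lambda z}F(z)$ over $[0,1]$ gives
\[
|F(0)-e^{-\lambda}|\le\lambda B\int_0^1e^{-\lambda z}\,dz=\eps_n(a),
\]
and $F(0)=\Pr\{W=0\}$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:fixed}}

We follow the standard argument~\cite{BDDW,MPT,Ver}. Take $\Ss=\{1,\dots,k\}$ and a unit vector $\x\in\mathbb R^k$. The variable $Z=\sqrt m\sum_jx_jA_{1j}$ has $\E Z^2=v$, and $\Pr\{|Z|>u\}\le2e^{-u^2/2}$ by Theorem~A. Hence
\[
\E e^{Z^2/4}-1=\int_1^\infty\Pr\{e^{Z^2/4}>y\}\,dy\le\int_1^\infty\frac{2\,dy}{y^2}=2.
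\]
For $|h|\le1/4$, comparing power series gives
\[
e^{hZ^2}\le1+hZ^2+16h^2\big(e^{Z^2/4}-1\big),
\]
so $\E e^{h(Z^2-v)}\le e^{32h^2}$. Now $\x^T\Hm\x$ is the average of $m$ independent copies of $Z^2-v$. Markov's inequality with $h=\pm\min(\delta,32)/128$ yields
\[
\Pr\{|\x^T\Hm\x|>\delta/2\}\le2e^{m(32h^2-|h|\delta/2)}\le2e^{-\gamma m}.
\]

Let $\mathcal N$ be a maximal $\frac14$-separated subset of the unit sphere. The open balls of radius $\frac18$ about its points are disjoint and lie in a ball of radius $\frac98$, so $|\mathcal N|\le9^k$. Every unit vector $\mathbf y$ is within $\frac14$ of some $\x\in\mathcal N$, and then $|\mathbf y^T\Hm\mathbf y-\x^T\Hm\x|\le\|\Hm\|/2$. Therefore $\|\Hm\|\le2\max_{\x\in\mathcal N}|\x^T\Hm\x|$, and
\[
p\le2\cdot9^ke^{-\gamma m}\le e^{3L-\gamma m}.
\]
By Lemma~\ref{lem:count}, $\eps_n(a)\le e^{5L-\gamma m}\le e^{-\gamma m/2}$.\hfill$\square$

\end{document}
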